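# The Price of an Unspecified Objective in AI-Assisted Scientific Data Collection

Claude

*Autonomous unpublished manuscript*

## Abstract

A scientist can steer automated data collection by marking the results she finds interesting, without ever stating an objective. We determine what this costs. Consider $N$ conditions, $T$ rounds, responses in $[0,1]^d$, and a scientist who applies an arbitrary Lipschitz criterion to the current estimates. If the AI is told the criterion, the minimax regret is $\Theta(N\sqrt T)$. If it is not, we show that the minimax regret is $\Theta(N\sqrt{T\log T})$ for $d=1$, $\Theta(NT^{2/3}/\log T)$ for $d=2$, and $\Theta(NT^{2/3})$ for $d\ge3$. The three regimes come from the recurrence and transience of random walks. Our algorithm for the recurrent cases, NESA, keeps sampling until every plausible result is close to one the scientist has already seen. We also determine the minimax rates in every dimension for algorithms that ignore the responses and for algorithms that may display hypothetical results. Ignoring scalar responses raises the regret to $\Theta(NT^{4/7})$, while hypothetical results restore $\Theta(N\sqrt T)$ exactly when $d\le4$.

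## Introduction

Scientists can often recognize an interesting result that they could not have described beforehand. Mandel et al. (2021) built a framework for data collection on this observation. An AI gathers samples and displays its estimates, the scientist marks interesting conditions as *keypoints*, and the AI directs further samples accordingly. They proved that their algorithm, TESA, is asymptotically zero-regret. A basic question remains: is such feedback as good as knowing the objective?

Suppose a chemist would be excited if a reaction's mean yield fell in a certain narrow range. After a hundred trials she has not marked the reaction. Perhaps the true yield is dull. Or perhaps it lies in her range, but the running estimate has never landed there. An AI that knew the range could compare it with a confidence interval. An AI that does not know it must ask whether the scientist has ever been shown something close to the truth.

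In this paper we show that this last question determines the minimax regret. Its answer depends on how many measurements the scientist weighs together. Viewed backwards in time, a running mean resembles a Brownian motion started at the true mean. Such a motion returns to its starting point in one dimension, returns only to its neighborhoods in two, and escapes in three or more. As a result, an unspecified objective is almost free for scalar responses and polynomially expensive for vector responses. We prove matching upper and lower bounds in every dimension, including the logarithmic factors, with no assumption on the noise beyond boundedness.

## Related Work

When the criterion is known, our problem is a version of the profitable bandit (Achab, Clémençon, and Garivier 2018), in which a learner repeatedly chooses which arms are worth their cost. This case serves as our benchmark.

Other work studies learning from a person who is herself still learning. Chan et al. (2019) show that a robot can assist a noisily greedy human consistently without seeing her rewards. Maran et al. (2024) study a learner who sees only the ranking of the sample means. They use the fluctuations of those means to obtain regret of order $\sqrt T$, up to logarithms, for Gaussian rewards. We also exploit such fluctuations. In both papers, however, the response is scalar and the objective is known: larger is better. The phenomena studied here arise when the objective itself is hidden.

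Seeking novelty in the absence of a usable objective is an established heuristic (Lehman and Stanley 2011). We give a setting in which a particular form of it is minimax optimal. Our hard instances use narrow peaks, as is usual for Lipschitz bandits (Kleinberg, Slivkins, and Upfal 2019), and our analysis draws on the classical theory of random walks (Pólya 1921; Sparre Andersen 1954).

The closest work is Mandel et al. (2021). They treat scalar responses, assume that the scientist's marks are eventually correct, and leave regret bounds open. TESA does not look at the sampled responses. We model how the marks depend on the data, which lets us measure both the cost of hiding the objective and the cost of ignoring the responses.

## Problem Setup

Each x-value $i\in\{1,\dots,N\}$ has an unknown response distribution on $[0,1]^d$ with mean $\mu_i$. All samples are independent. In each of $T$ rounds, the AI chooses a set of x-values and takes one sample from each. The scientist then sees the sample mean of every x-value that has data, and marks keypoints. Throughout, $|\cdot|$ is the Euclidean norm.

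**Assumption 1.** *For each $i$ there is a 1-Lipschitz function $u_i:\mathbb R^d\to[-1,1]$ such that the scientist marks a displayed value $y$ at $i$ if and only if $u_i(y)\ge0$.*

We interpret $v_i=u_i(\mu_i)$ as the scientific value of a sample at $i$, net of its cost. The true keypoints are $K=\{i:v_i\ge0\}$. When $v_i\ne0$, the law of large numbers makes the marks eventually correct. The functions $u_i$ need not be monotone, so they can express interest in a target range or in a departure from a prediction.

We compare four kinds of algorithm. All know $T$ and may randomize.

- A **blind** algorithm sees only the marks, as TESA does.
- A **sighted** algorithm sees the marks and the samples. This is our main case.
- A **probing** algorithm is sighted. In each round it may also display one hypothetical value per x-value and learn whether that value would be marked.
- An **informed** algorithm is sighted and knows every $u_i$.

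## Defining Regret

As in Mandel et al. (2021), the ideal algorithm samples the true keypoints evenly and samples nothing else. If x-value $i$ receives $n_i$ samples, we define the regret as the expected value lost relative to this ideal:

$$\mathbb E\Big[\sum_{i\in K}v_i(T-n_i)+\sum_{i\notin K}|v_i|\,n_i\Big].$$

Unlike their score, this weights errors by $|v_i|$. Without the weights, borderline x-values would force linear worst-case regret even on informed algorithms. The *minimax regret* is the smallest regret achievable in the worst case over all response distributions and all functions $u_i$.

Below, $c$ and $C$ denote positive constants that depend only on $d$ and may change between lines. We assume throughout that $T$ exceeds such a constant.

**Theorem 1.** *For all $N$ and $d$, the minimax regret is $\Theta(Nr)$, where $r$ is given by the following table.*

| Algorithm | $d=1$ | $d=2$ | $d=3,4$ | $d\ge5$ |
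|---|---|---|---|---|
| Informed | $\sqrt T$ | $\sqrt T$ | $\sqrt T$ | $\sqrt T$ |
| Probing | $\sqrt T$ | $\sqrt T$ | $\sqrt T$ | $T^{2(d-1)/(3d)}$ |
| **Sighted** | $\sqrt{T\log T}$ | $T^{2/3}/\log T$ | $T^{2/3}$ | $T^{2/3}$ |
| Blind | $T^{4/7}$ | $(T/\log T)^{2/3}$ | $T^{2/3}$ | $T^{2/3}$ |

The rest of the paper proves this theorem.

### Reducing to One X-Value

**Lemma 1.** *For each kind of algorithm, an upper bound $r$ for $N=1$ gives an upper bound $Nr$ in general. A lower bound $r$ for $N=1$ that uses finitely many instances gives a lower bound $Nr$.*

*Proof.* For the upper bound, run a separate copy at each x-value. For the lower bound, note that the achievable vectors of regrets on the finitely many instances form a convex set. A separating hyperplane therefore gives a prior under which every algorithm has average regret at least $r$. Draw the $N$ instances independently from this prior. An algorithm for $N$ x-values yields one for any single x-value, by simulating the others. So each x-value contributes at least $r$. □

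From now on $N=1$ and we drop the index $i$. Let $\hat\mu_n$ be the mean of the first $n$ samples, let $\Sigma$ be the covariance of one sample, and put

$$S_n=n(\hat\mu_n-\mu),\qquad D_n=\min_{1\le k\le n}|\hat\mu_k-\mu|,\qquad D_0=\infty.$$

Thus $D_n$ measures how close the scientist has come to seeing the truth. We will repeatedly use two consequences of Assumption 1. If $v>0$, every displayed value within distance $v$ of $\mu$ is marked. If $v<0$, every marked value is at distance at least $|v|$ from $\mu$.

### Regret as a Stopping Problem

First we show that an interesting value is cheap to pursue once it has been found. Let $\mathcal M$ be the set of values known to satisfy $u\ge0$, which includes every sample mean marked so far. At sample count $n\ge1$, the **follow-up rule** requests another sample if some value in $\mathcal M$ is within $2\sqrt T/n$ of $\hat\mu_n$.

**Lemma 2.** *If $v<0$, the follow-up rule requests at most $C\sqrt T/|v|$ samples in expectation. If $v>0$, then outside an event of probability $C/(v\sqrt T)$, it requests a sample whenever $\mathcal M$ contains a value within $v$ of $\mu$.*

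*Proof.* Let $v<0$. A request at count $n$ requires $n\le4\sqrt T/|v|$ or $|\hat\mu_n-\mu|\ge|v|/2$. By Markov's inequality, the second event has probability at most $C/(|v|\sqrt n)$. Summing over $n\le T$ proves the first claim.

Let $v>0$. The Hájek–Rényi inequality for the submartingale $|S_n|^2$ (Chow 1960) gives

$$\mathbb P\big(\exists n:\ |S_n|>\max\{nv,\sqrt T\}\big)\le\sum_{n\ge1}\frac{\operatorname{tr}\Sigma}{\max\{n^2v^2,T\}}\le\frac{C}{v\sqrt T}.$$

Outside this event there are two cases at each $n$. If $|\hat\mu_n-\mu|\le v$, then $\hat\mu_n\in\mathcal M$. Otherwise $v<|\hat\mu_n-\mu|\le\sqrt T/n$, so any value within $v$ of $\mu$ is within $2\sqrt T/n$ of $\hat\mu_n$. □

This lets us remove the scientist from the problem. For a possibly randomized stopping time $\tau\in\{0,\dots,T\}$ of the sample sequence, define

$$\operatorname{cost}(\tau)=\mathbb E\tau+T\sup_{0<v\le1}v\,\mathbb P(D_\tau>v).$$

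Low cost means stopping early, but only after the running mean has been close to the truth at some time. The algorithm need not know which time that was.

**Theorem 2.** *Fix any family of distributions on $[0,1]^d$, and let $V$ be the infimum over $\tau$ of the worst-case cost on this family. The minimax regret of sighted algorithms on this family lies between $V/3$ and $V+C\sqrt T$.*

*Proof.* Given $\tau$, sample for $\tau$ rounds and then use the follow-up rule. By Lemma 2, the regret is at most $\mathbb E\tau+C\sqrt T$ if $v<0$, and at most $Tv\,\mathbb P(D_\tau>v)+C\sqrt T$ if $v>0$.

Conversely, take an algorithm with worst-case regret $R$. Let $\tau$ be the number of samples it takes when $u\equiv-1$, so that nothing is ever marked. This is a randomized stopping time. Now consider the *target-range scientist*

$$u(y)=\max\{v-|y-\mu|,\,-1\}.\tag{1}$$

On the event $D_\tau>v$ she also marks nothing, so the two runs coincide. Hence

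$$\mathbb E\tau\le R,\qquad v\,\mathbb E[\,T-\tau;\ D_\tau>v\,]\le R.\tag{2}$$

Since $v\le1$, these inequalities give $\operatorname{cost}(\tau)\le3R$. □

**Corollary 1.** *In every dimension, informed algorithms can achieve regret $O(\sqrt T)$ and sighted algorithms can achieve $O(T^{2/3})$.*

*Proof.* An informed algorithm takes one sample and then uses the follow-up rule with $\mathcal M=\{y:u(y)\ge0\}$. A sighted algorithm uses $\tau=\lceil T^{2/3}\rceil$, for which $\mathbb ED_\tau\le CT^{-1/3}$. □

## Limits on Low-Regret Algorithms

Our lower bounds use only coin flips. Let $P_0$ have $d$ independent fair $\{0,1\}$-valued coordinates. For a large integer $s$, put $v=1/(8s)$, and obtain $P_s$ from $P_0$ by raising the first coordinate's mean to $1/2+2v$. Call its mean $\mu^{(s)}$. The next lemma bounds from below the chance that the running mean misses this target.

**Lemma 3.** *Let $s\le M\le s^2$ if $d=1$, and let $M=s^2$ if $d\ge2$. There is an event $A$, determined by the first $M$ samples, on which $|\hat\mu_k-\mu^{(s)}|>v$ for all $k\le M$ and the likelihood ratio $dP_s/dP_0$ of these samples is at least $c$. Moreover,*

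$$P_0(A)\ge\begin{cases}c\sqrt{s/M}&d=1,\\ c/\log s&d=2,\\ c&d\ge3.\end{cases}$$

*Proof.* Write $\hat\mu_k=(\frac12,\dots,\frac12)+X_k/(2k)$. Under $P_0$, the coordinates of $X_k$ are independent simple random walks. Call $k$ a *hit* if $|\hat\mu_k-\mu^{(s)}|\le v$. A hit requires $|X_k|\le3k/(4s)$, and it requires the first coordinate $X_k^1$ to lie in $[k/(4s),3k/(4s)]$. For $k\le s$ this interval contains no integer, so there is no hit.

The likelihood ratio is

$$(1-16v^2)^{M/2}\Big(\frac{1+4v}{1-4v}\Big)^{X_M^1/2},$$

which is at least $c$ when $|X_M|\le C\sqrt M$. It therefore suffices to exclude hits in $(s,M]$ while keeping $|X_M|\le C\sqrt M$.

*Case $d=1$.* Let $A'$ be the event that $X_k\le0$ for all $k\in[s,M]$, which excludes hits. With probability at least $c$ we have $X_s\le-\sqrt s/2$. From there, by the reflection principle, the walk stays nonpositive until time $M$ with probability at least $c\sqrt{s/M}$. Thus $P_0(A')\ge c\sqrt{s/M}$. Optional stopping at the first visit to $1$ after time $s$ gives $\mathbb E[|X_M|;A']\le1+\sqrt s$. By Markov's inequality, $A=A'\cap\{|X_M|\le C\sqrt M\}$ has the required probability when $C$ is large.

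*Case $d\ge2$.* By Komlós, Major, and Tusnády (1975), applied to each coordinate, there is a standard Brownian motion $B$ such that $\max_{k\le M}|X_k-B_k|\le C\log s$ with probability at least $1-1/s$. By time inversion, $W_t=tB_{M/t}/s$ is also a standard Brownian motion. When the coupling succeeds, a hit at $k=M/t$ with $1\le t<s$ forces

$$|W_t|\le1+C\,t\log s/s.\tag{3}$$

Consider the event that $3\le|W_1|\le4$, that $|W|$ next reaches $s^{1/4}$ before $2$, and that it then reaches $s$ before $s^{1/8}$. The harmonic functions $\log|x|$ and $|x|^{2-d}$ show that this event has probability at least $c/\log s$ for $d=2$, and at least $c$ for $d\ge3$.

Except with probability $O(s^{-1/4})$, radius $s^{1/4}$ is reached by time $s^{3/4}$ and radius $s$ is not reached by time $s$. When all these events occur, $|W_t|>2$ on $[1,s^{3/4}]$ and $|W_t|>s^{1/8}$ on $[s^{3/4},s]$. This contradicts (3), so there is no hit. Also $|X_M|\le5s$. We may therefore take $A$ to be the event that there is no hit up to time $M$ and $|X_M|\le5s$. □

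**Theorem 3.** *All lower bounds in Theorem 1 hold.*

*Proof.* For fixed $T$, the instances below form a finite set as their integer parameters range up to $T$, so Lemma 1 applies. Let $R$ be an algorithm's largest regret on this set.

*Informed algorithms.* Take $u(y)=y_1-1/2$ on the cube, and give the first coin mean $1/2\pm1/(8\sqrt T)$. By Pinsker's inequality, the two laws of $T$ samples have total variation distance at most $1/2$. Under one of them, the sample count falls on the wrong side of $T/2$ with probability at least $1/4$. Hence $R\ge c\sqrt T$ for all four kinds of algorithm. For the remaining bounds we may assume $R\le T^{2/3}$.

*Sighted algorithms.* Define $\tau$ as in the proof of Theorem 2, so that $\mathbb E_{P_0}\tau\le R$. Apply the second inequality of (2) under $P_s$, and change measure using Lemma 3. For $M\le T/2$ this gives

$$P_0(A\cap\{\tau\le M\})\le C_1Rs/T\tag{4}$$

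with a constant $C_1$.

For $d\ge2$, take $s=\lfloor T^{1/3}\rfloor$. Then $P_0(A)\le R/M+C_1Rs/T\le CRT^{-2/3}$, and Lemma 3 gives the claimed bounds.

For $d=1$, write the bound of Lemma 3 as $c_1\sqrt{s/M}$, and put $\kappa=c_1T/(2C_1R)$. Note that $cT^{1/3}\le\kappa\le C\sqrt T$. For each integer $M\in[\kappa,\kappa^{5/4}]$, take $s=\lfloor\kappa^2/M\rfloor$. Then $s\le M\le s^2$, and the right side of (4) is at most $\frac{c_1}{2}\sqrt{s/M}$. Therefore

$$P_0(\tau>M)\ge\tfrac{c_1}{2}\sqrt{s/M}\ge c\kappa/M.$$

All these inequalities concern the same distribution $P_0$. Summing over $M$ gives $R\ge c\kappa\log\kappa$, and so $R^2\ge cT\log T$.

*Blind algorithms.* Now $\tau$ is independent of the samples. Take $s=\lceil\sqrt{2R}\rceil$ and $M=s^2$, so that $\mathbb P(\tau\le M)\ge1/2$. Then (4) gives $P_0(A)\le CR^{3/2}/T$. By Lemma 3, the left side is at least $cR^{-1/4}$ for $d=1$, at least $c/\log T$ for $d=2$, and at least $c$ for $d\ge3$. Solving for $R$ gives the three bounds.

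*Probing algorithms.* Let $M=\lceil4R\rceil$. In the cube of side $M^{-1/2}$ centered at the mean of $P_0$, fix $8T$ points at pairwise distances greater than $2v$, where $v=cM^{-1/2}T^{-1/d}$. Run the algorithm with $P_0$ and $u\equiv-1$. It displays at most $2T$ values, and each is within $v$ of at most one of these points.

So for some point $\mu'$, with probability at least $1/2$, the algorithm takes at most $M$ samples and displays nothing within $v$ of $\mu'$. Let $P'$ consist of independent coins with mean $\mu'$. On $M$ samples,

$$\mathbb E_{P'}(dP_0/dP')^2\le(1-1/M)^{-Md}\le C.$$

By Cauchy–Schwarz, the same event has $P'$-probability at least $c$. The scientist (1) centered at $\mu'$ then forces $R\ge cTv$, which gives $R^{3/2}\ge cT^{1-1/d}$. □

## A Minimax-Optimal Algorithm

Corollary 1 already matches the sighted lower bound for $d\ge3$. For $d\le2$, a fixed stopping time cannot do so. The running mean usually sweeps across the truth early, but occasionally it stays away for a long time. The algorithm must recognize these rare runs from the data and prolong them.

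The Novelty Exhausting Sampling Algorithm (NESA) does this by looking for plausible means that the scientist has not yet seen. Let $\hat\Sigma_n$ be the unbiased sample covariance. For $w\in\mathbb R^d$, the candidate $y_w=\hat\mu_n+\hat\Sigma_n^{1/2}w/\sqrt n$ is displaced from the estimate by $|w|$ standard errors. Define the **novelty**

$$\nu_n=\sup_{w\in\mathbb R^d}\ \frac{\min_{k\le n}|y_w-\hat\mu_k|}{(1+|w|)^4}.$$

NESA explores until the novelty no longer justifies doubling the sample size.

**Algorithm 1** Novelty Exhausting Sampling Algorithm (NESA), run at each x-value

> **Input:** horizon $T$, a power of two $n_0$, patience $Q$
>
> 1. Sample in every round until time $\tau$, the first power of two $n\ge n_0$ with $\nu_n\le n/Q$.
> 2. In each later round, sample if a previously marked value lies within $2\sqrt T/n$ of the current mean $\hat\mu_n$.

By the proof of Theorem 2, it suffices to bound $\operatorname{cost}(\tau)$. For $d\le2$ we have $\|\hat\Sigma_n\|\le1$, so $\nu_n\le n^{-1/2}$. With the parameters chosen below, this gives $\tau\le2Q^{2/3}$. In this section, sums over $n$ run over powers of two in $[n_0,2Q^{2/3}]$. In particular,

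$$\mathbb E\tau=n_0+\sum_n n\,\mathbb P(\tau>n).\tag{5}$$

### Scalar Responses

Write $\sigma^2$ for the variance and, when $\sigma>0$, put $Z_n=S_n/(\sigma\sqrt n)$. Since $|\hat\mu_{k+1}-\hat\mu_k|\le1/(k+1)$, the running mean has the following **crossing property**: if $s\ge1/x$ and $|\hat\mu_k-y|>x$ for all $k\in[s,n]$, then all these $\hat\mu_k$ lie on the same side of $y$.

We need a bound on one-sided runs that is uniform over distributions. The first step of its proof, combining positive correlation with optional stopping, is a known device for first-passage problems (see Denisov, Sakhanenko, and Wachtel 2018).

**Lemma 4.** *Let $n$ be a power of two, let $s$ be an integer with $\sigma^{-2}\le s\le n$, and let $z\ge0$. Let $A$ be the event that $\hat\mu_k-\mu<z\sigma/\sqrt n$ for all $k\in[s,n]$. Then*

$$\mathbb E[(1+|Z_n|)^4;A]\le C(1+z)\sqrt{s/n}.$$

*The same holds with $\mu-\hat\mu_k$ in place of $\hat\mu_k-\mu$.*

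*Proof.* Put $b=z\sigma/\sqrt n$ and $X_k=kb-S_k$. Let $A_m$ be the event that $X_k>0$ for all $k\in[s,m]$, and let $p_m=\mathbb P(A_m)$. Thus $p_m=1$ for $m<s$.

Centered samples are bounded by one, so

$$\mathbb ES_m^4\le3\sigma^4m^2+\sigma^2m.\tag{6}$$

For $m\ge s$ this is at most $4\sigma^4m^2$. Hölder's inequality then gives $\mathbb E|S_m|\ge\sigma\sqrt m/2$, so $\mathbb EX_m^+\ge\sigma\sqrt m/4$. Both $X_m^+$ and the indicator of $A_m$ are nonincreasing in each sample, so they are nonnegatively correlated (Harris 1960). Hence $\mathbb E[X_m;A_m]\ge p_m\sigma\sqrt m/4$.

On $A_s$, stop $X$ when it first becomes nonpositive after time $s$. Its value then is at least $-1$, and its drift is $b$. Optional stopping gives

$$\mathbb E[X_m;A_m]\le1+\mathbb EX_s^++b\sum_{k=s}^{m-1}p_k\le2\sigma\sqrt s+b\sum_{k=0}^{m-1}p_k.$$

Combining the two bounds,

$$p_m\sqrt m\le8\sqrt s+\frac{4b}{\sigma}\sum_{k=0}^{m-1}p_k.$$

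By induction, $p_m\le16\sqrt{s/m}$ for $1\le m\le(\sigma/(24b))^2$, because the induction hypothesis bounds the sum by $33\sqrt{sm}$. For larger $m$, monotonicity gives $p_m\le Cb\sqrt s/\sigma$. Therefore

$$p_m\le C(1+z)\sqrt{s/m}\qquad(1\le m\le n).\tag{7}$$

Finally, write $S_n=S_1+\sum_m(S_{2m}-S_m)$ over $m=1,2,4,\dots,n/2$. The increment $S_{2m}-S_m$ is independent of $A_m$, and $A\subseteq A_m$. By (6), (7), and $\sigma^2n\ge1$,

$$\mathbb E[(S_{2m}-S_m)^4;A]\le4\sigma^4nm\,p_m\le C(1+z)\sigma^4n\sqrt{sm}.$$

Also $\mathbb ES_1^4\le\sigma^4n$. Minkowski's inequality now gives a geometric sum, and so $\mathbb E[S_n^4;A]\le C(1+z)\sigma^4n\sqrt{sn}$. Together with (7), this proves the first claim. The second follows by replacing each sample $Y$ with $1-Y$. □

**Theorem 4.** *Let $d=1$ and $Q=T/\log T$, and let $n_0$ be the least power of two above $\sqrt{T\log T}$. Then NESA has regret $O(\sqrt{T\log T})$.*

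*Proof.* If $\sigma=0$, then $\tau=n_0$ and $D_\tau=0$. So assume $\sigma>0$. Put $\epsilon_n=n/Q$, and note that $n\epsilon_n\ge\log^2T$.

Let $\nu_n^0$ be the novelty computed with $\sigma$ in place of the sample standard deviation $\hat\sigma_n$. Maurer and Pontil (2009, Theorem 10) show that $|\hat\sigma_n-\sigma|\le\sqrt{2\log(1/\delta)/(n-1)}$ with probability at least $1-2\delta$. Take $\delta=T^{-2}$. On an event $G$ of probability at least $1-1/T$, all the $n$ under consideration then satisfy

$$|\nu_n-\nu_n^0|\le|\hat\sigma_n-\sigma|/\sqrt n\le\epsilon_n/2.$$

*The length of exploration.* Suppose $G$ holds and $\tau>n$. Then $\nu_n^0>\epsilon_n/2$, and some $w$ witnesses this inequality. Choose powers of two $i,j$ with

$$i\le1+|Z_n|<2i,\qquad j\le1+|w|<2j.$$

The point $y=\hat\mu_n+\sigma w/\sqrt n$ is at distance more than $x=\epsilon_nj^4/2$ from every $\hat\mu_k$ with $k\le n$. Taking $k=n$ gives $x<2j\sigma/\sqrt n$, and hence $\sigma^2>x\,n\epsilon_nj^2/8\ge x$. So $s=\lceil1/x\rceil$ satisfies

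$$\sigma^{-2}\le s\le4/(\epsilon_nj^4)\le n.$$

By the crossing property, the running mean stays on one side of $y$ throughout $[s,n]$. Since $|y-\mu|<(2i+2j)\sigma/\sqrt n$, one of the two events of Lemma 4 occurs with $z=2i+2j$. Summing over $i$ and $j$,

$$\mathbb P(\tau>n,\ G)\le\frac{C}{\sqrt{n\epsilon_n}}\sum_{i,j}\frac{i+j}{i^4j^2}\le\frac{C\sqrt Q}{n}.$$

By (5), $\mathbb E\tau\le n_0+C\sqrt Q\log T=O(\sqrt{T\log T})$.

*The chance of missing the truth.* We show that $v\,\mathbb P(D_\tau>v)\le C/\sqrt Q$ for all $v\in(0,1]$. This is trivial for $v\le1/\sqrt Q$. If $v>\sigma^2$, Chebyshev's inequality at time $n_0$ gives $v\,\mathbb P(D_\tau>v)\le1/n_0$.

In the remaining case, $s=\lceil1/v\rceil$ lies in $[\sigma^{-2},n_0]$. The crossing property and Lemma 4 with $z=0$ give

$$\mathbb E[(1+|Z_n|)^4;\ D_n>v]\le C/\sqrt{vn}.$$

If $G$ holds and $\tau=n$, then $\nu_n^0\le2\epsilon_n$. The choice $w=-Z_n$ corresponds to the true mean, so $D_n\le2\epsilon_n(1+|Z_n|)^4$. Therefore

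$$\mathbb P(D_\tau>v)\le\frac1T+\sum_n\min\Big\{1,\frac{2n}{Qv}\Big\}\frac{C}{\sqrt{vn}}\le\frac{C}{v\sqrt Q},$$

since the terms decay geometrically on both sides of $n=Qv$. As $T/\sqrt Q=\sqrt{T\log T}$, both parts of the cost have the required order. □

### Two-Dimensional Responses

There is no crossing property in the plane. We instead compare the running mean with Brownian motion and show that it covers the plausible region finely enough. Let $\alpha=1/200$.

**Lemma 5.** *For every distribution on $[0,1]^2$ and every $n\ge C$, the samples can be coupled with a standard planar Brownian motion $W$ so that, with probability at least $1-n^{-\alpha}$,*

$$\|\hat\Sigma_n^{1/2}-\Sigma^{1/2}\|\le n^{-\alpha}\quad\text{and}\quad\sup_{1\le t\le n^\alpha}\big|\sqrt n(\hat\mu_{\lceil n/t\rceil}-\mu)-\Sigma^{1/2}W_t\big|\le n^{-\alpha}.$$

*Proof.* The first bound follows from Markov's inequality, since $\|\hat\Sigma_n^{1/2}-\Sigma^{1/2}\|^2\le\|\hat\Sigma_n-\Sigma\|$ and $\mathbb E\|\hat\Sigma_n-\Sigma\|\le C/\sqrt n$.

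For the second we use Yurinskii's coupling (Pollard 2002, Section 10.4). It states that a sum of independent centered planar vectors $\xi_k$ can be coupled with a centered Gaussian of the same covariance so that they differ by more than $3\delta$ with probability at most $C\beta(1+|\log\beta|)$. Here $\beta=\delta^{-3}\sum_k\mathbb E|\xi_k|^3$, and the covariance may be singular.

Split the samples into $\lceil n^{0.05}\rceil$ nearly equal blocks, and couple each block independently with $\delta=n^{0.4}$. Realize the Gaussians as increments of $\Sigma^{1/2}B$ for a standard Brownian motion $B$. Except with probability $O(n^{-0.2}\log n)$, the accumulated error at every block endpoint is $O(n^{0.45})$.

By the maximal Hoeffding and Gaussian inequalities, neither process moves more than $n^{0.48}$ within any block, except with probability at most $Cn\exp(-cn^{0.01})$. Hence $|S_{\lceil x\rceil}-\Sigma^{1/2}B_x|\le3n^{0.48}$ for all $0<x\le n$. Set $x=n/t$ and $W_t=tB_{n/t}/\sqrt n$. The error in the statement is then at most $4tn^{-0.02}\le n^{-\alpha}$. □

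**Lemma 6.** *Let $W$ be a standard planar Brownian motion, let $L\ge C$, and put $\Delta(y)=\min_{1\le t\le L}|W_t-y|$.*

*(a) For $p\in\{1/2,1\}$, we have $\mathbb E[\Delta(0)^p(1+|W_1|)^2]\le C/\log L$.*

*(b) For $L^{-1/10}\le\eta\le1$,*

$$\mathbb P\big(\Delta(W_1+w)>\eta\text{ for some }|w|\le1/\eta\big)\le C\log^2(e/\eta)/\log L.$$

*Proof.* Condition on $W_1$. Let $\theta$ be the first time after $1$ at which $|W_t-W_1|=L^{1/4}$. Since $\mathbb E(\theta-1)=\sqrt L/2$, we have $\mathbb P(\theta>L)\le L^{-1/2}$.

Let $x$ and $y$ lie within $L^{1/8}$ of $W_1$. Because $\log|\cdot-y|$ is harmonic, a motion started at $x$ reaches the exit circle without coming within $r$ of $y$ with probability at most

$$C\log^+(|x-y|/r)/\log L.\tag{8}$$

(a) If $|W_1|\le L^{1/8}$, take $x=W_1$ and $y=0$, and integrate (8) against $pr^{p-1}\,dr$. Adding the contribution of $\theta>L$ gives $\mathbb E[\Delta(0)^p\mid W_1]\le C|W_1|^p/\log L$. If $|W_1|>L^{1/8}$, use $\Delta(0)\le|W_1|$ and the Gaussian tail bound.

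(b) Take an $(\eta/2)$-net of the disc of radius $1/\eta$ about $W_1$, with $J\le C\eta^{-4}$ points. The event in (b) cannot occur if, by time $L$, the motion visits the closed disc of radius $\eta/2$ about every net point. By (8), starting from $W_1$ or from any of these discs, a given disc is missed before exit with probability at most $q=C\log(e/\eta)/\log L$.

We now use the random-ordering argument of Matthews (1988). Order the discs uniformly at random. Let $\theta_j$ be the first time $t\ge1$ by which the first $j$ discs have all been visited, and put $\theta_0=1$. By symmetry, $\mathbb P(\theta_{j-1}<\theta_j)\le1/j$. Given the ordering, this event is determined at time $\theta_{j-1}$. The strong Markov property therefore gives

$$\mathbb P(\theta_J>\theta)=\sum_{j=1}^J\mathbb P(\theta_{j-1}\le\theta<\theta_j)\le q\sum_{j=1}^J\frac1j.$$

Adding $\mathbb P(\theta>L)$ proves (b). □

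**Theorem 5.** *Let $d=2$ and $Q=T$, and let $n_0$ be the least power of two above $T^{2/3}/\log T$. Then NESA has regret $O(T^{2/3}/\log T)$.*

*Proof.* Fix $n$ and put $\eta=n^{3/2}/T$, so that $\eta\ge\log^{-3/2}T$. Use the coupling of Lemma 5, call its success event $G$, and take $L=n^\alpha$. Since $\|\Sigma\|\le1$, on $G$ we have

$$\sqrt n\min_{k\le n}|y_w-\hat\mu_k|\le\Delta(W_1+w)+(2+|w|)n^{-\alpha}\quad\text{for all }w,\tag{9}$$

$$\sqrt n\,D_n\le\Delta(0)+n^{-\alpha}.\tag{10}$$

*The length of exploration.* If $\tau>n$, then for some $w$ the left side of (9) exceeds $\eta(1+|w|)^4$. It is also at most $|w|$, so $\eta<1$ and $|w|\le1/\eta$. On $G$ it follows that $\Delta(W_1+w)>\eta/2$. Lemma 6(b) gives $\mathbb P(\tau>n)\le C\log^2(e/\eta)/\log T$. By (5),

$$\mathbb E\tau\le n_0+\frac{C}{\log T}\sum_{n<T^{2/3}}n\log^2\frac{eT}{n^{3/2}}=O\Big(\frac{T^{2/3}}{\log T}\Big).$$

*The chance of missing the truth.* On $G$, the candidate with $w=-W_1$ lies within $(1+|W_1|)n^{-1/2-\alpha}$ of $\mu$. If also $\tau=n$, then $D_n\le2(n/T)(1+|W_1|)^4$, because $n^{-\alpha}\le\eta$. Take the geometric mean of this bound and the bound on $D_n$ from (10). Lemma 6(a) with $p=1/2$ then gives

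$$\mathbb E[D_n;\ \tau=n,\ G]\le\frac{Cn^{1/4}}{\sqrt T\log T}.$$

By Cauchy–Schwarz and $D_n\le|\hat\mu_n-\mu|$, we also have $\mathbb E[D_n;G^c]\le n^{-1/2-\alpha/2}$. Summing over $n$ gives $\mathbb ED_\tau\le CT^{-1/3}/\log T$. Since $v\,\mathbb P(D_\tau>v)\le\mathbb ED_\tau$, the cost has the required order. □

## Blind and Probing Algorithms

It remains to match the lower bounds for the other two kinds of algorithm. A blind algorithm cannot measure novelty, but it can be more patient with x-values that were marked late.

**Theorem 6.** *The blind upper bounds in Theorem 1 hold.*

*Proof.* Let $m$ be the blind entry of the table, rounded up. Let $\ell$ be the largest sample count at which the x-value has been marked so far, with $\ell=0$ if there is none. Sample while the count is below $m\sqrt{\ell+1}$.

Suppose $v<0$. Let $\lambda$ be the last $k$ with $|\hat\mu_k-\mu|\ge|v|$, or zero if there is none. Then $\ell\le\lambda$. Sample means form a reverse martingale, so Doob's inequality with fourth moments gives $\mathbb P(\lambda\ge k)\le C/(kv^2)^2$. Thus $\mathbb E\lambda\le C/v^2$, and the regret is at most $|v|\,\mathbb E[m\sqrt{\lambda+1}+1]\le Cm$.

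Suppose $v>0$. For each power of two $j\le2T$, let $M_j$ be the largest power of two not exceeding $m\sqrt{j/2}$. Let $E_j$ be the event that $|\hat\mu_k-\mu|>v$ for all $k\in[j,M_j]$. If the algorithm stops early, then $E_j$ occurs for the $j$ with $j/2<\ell+1\le j$. So the regret is at most $T\sum_jv\,\mathbb P(E_j)$. Note that $M_j/j\ge T^{1/14}/4\ge M_j^\alpha$.

For $d\ge3$, Markov's inequality at time $M_j$ gives $v\,\mathbb P(E_j)\le CM_j^{-1/2}$.

For $d=2$, apply Lemma 5 with $n=M_j$. All the times it involves lie in $[j,M_j]$. Lemma 6(a) with $p=1$, together with Cauchy–Schwarz when the coupling fails, gives $v\,\mathbb P(E_j)\le CM_j^{-1/2}/\log T$.

For $d=1$, we have $v\,\mathbb P(E_j)\le1/M_j$ if $v\le1/M_j$, and also, by Chebyshev's inequality, if $v>\sigma^2$. Otherwise apply the crossing property and Lemma 4 with $s=\max\{j,\lceil1/v\rceil\}$ and $z=0$. Since $|Z_{M_j}|\ge v\sqrt{M_j}$ on $E_j$,

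$$v\,\mathbb P(E_j)\le\frac{Cv\sqrt{(j+1/v)/M_j}}{(1+v\sqrt{M_j})^4}\le C\Big(\frac{\sqrt j}{M_j}+M_j^{-3/4}\Big).$$

Summing over $j$, the regret is at most $CTm^{-3/4}$ for $d=1$, at most $CTm^{-1/2}/\log T$ for $d=2$, and at most $CTm^{-1/2}$ for $d\ge3$. Each of these is $O(m)$. □

A probing algorithm need not wait for the running mean to pass near the truth. It can search the plausible region directly.

**Theorem 7.** *The probing upper bounds in Theorem 1 hold.*

*Proof.* Let $m$ be the probing entry of the table, rounded up. Sample for $m$ rounds. In each later round, use the follow-up rule and display the hypothetical value $\hat\mu_m+\xi/\sqrt m$. Here $\xi$ is drawn afresh with density proportional to $(1+|\xi|)^{-2d}$. Add every marked value to $\mathcal M$.

If $v<0$, Lemma 2 bounds the regret by $m+C\sqrt T$. If $v>0$, put $z=\sqrt m\,|\hat\mu_m-\mu|$ and $a=\min\{1,v\sqrt m\}$. Given $\hat\mu_m$, each hypothetical value lands within $v$ of $\mu$ with probability $p\ge ca^d(2+z)^{-2d}$. By Lemma 2, the regret is at most

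$$C\sqrt T+v\,\mathbb E\min\{T,1/p\}.$$

Hoeffding's inequality gives $\mathbb E(2+z)^{2d}\le C$. If $a=1$, the last term is therefore at most $C$. If $a<1$, use $\min\{T,1/p\}\le T^{1-1/d}p^{-1/d}$ to bound it by $CT^{1-1/d}/\sqrt m\le Cm$. □

Lemma 1, Corollary 1, and Theorems 3–7 together prove Theorem 1.

## Discussion and Conclusion

We have determined the minimax cost of replacing a specified objective with keypoint feedback. For scalar responses the cost is a factor of $\sqrt{\log T}$, which supports the approach of Mandel et al. (2021). Attaining this rate requires looking at the responses, even though the AI does not know which responses are interesting. It uses them to track what the scientist has not yet had a chance to judge. Once she weighs two or more measurements together, the cost is polynomial. One hypothetical display per round removes that cost up to dimension four, but no further.

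Our model has limitations. The scientist applies a fixed criterion to each sample mean separately, answers only yes or no, and gives feedback after every round. Scientists who react to error bars, compare different x-values, or grade their interest may lead to different rates. The results are worst-case and the constants have not been optimized. We have not evaluated NESA experimentally.
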